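\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cmix}{\textsc{SC-Mix}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mechanism}{Mechanism}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{example}{Example}[section]

\title{Nearly Tight Bounds for Deterministic Strategyproof Committee Selection
with Private Locations\\ and Mixed Max and Sum Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice of $k$ facilities from a finite set of candidates when $n$ agents have private locations. A max-type agent pays its distance to the farthest chosen facility, a sum-type agent pays its average distance to the chosen facilities, and the objective is the total cost. Gruszecki and Anshelevich gave a deterministic strategyproof 3-approximation on the line, and pointed to the single-facility lower bounds of 3 on the line and $\Omega(n)$ in general metrics. We determine how far deterministic strategyproof mechanisms can improve on these two bounds, in terms of $k$ and the mix of types.

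In general metrics, with $|M|$ max-type and $|S|$ sum-type agents, the optimal ratio is $2(|M|+|S|/k)$ up to an additive constant. The lower bound holds even if types are public, and the mechanism ignores types. On the line, when types are private as well but the fraction $r$ of max-type agents is known, the optimal ratio is $\max\{2,\tau\}+O(\log k/k)$, where $\tau=1+\frac{2rk}{rk+2(1-r)}$. It is exactly $\tau$ when $k\ge1200$ and $3/k\le r\le 1/6$, and exactly 3 when $r\ge1/2$. Thus large committees on the line admit a ratio approaching 2, but only if at most about a $2/k$ fraction of the agents are max-type.
\end{abstract}

\section{Introduction}

In strategic facility location, a mechanism asks agents where they are in a metric space and then opens facilities at some of a given set of candidate locations. The same model describes electing a committee from candidates in an ideological space. The mechanism should be strategyproof, and the total cost of its outcome should be close to the optimum; see \cite{PT13} and the survey \cite{survey}.

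For one facility, the limits of deterministic mechanisms are well understood. The best approximation ratio is 3 on the line \cite{FFG16}, and it is linear in the number of agents in general metrics \cite{SV02}. Gruszecki and Anshelevich \cite{GA26} recently considered $k$ facilities and a population in which some agents care about the farthest facility and the rest care about the average distance. For private locations, they showed that the ratio of 3 on the line extends to every $k$ and every mix of these two types. In view of the single-facility lower bounds, they did not pursue general metrics or smaller ratios. Those lower bounds, however, say nothing about a given committee size $k\ge2$ and a given mix. In this paper we ask what the best ratio is {\em as a function of the committee size and the number of agents of each type}.

\subsection{Why the Mix of Types Matters}

To a sum-type agent, a committee is equivalent to a lottery that picks one of its members uniformly at random. For one facility, lotteries do much better than deterministic rules: they achieve ratio 2 on the line and 3 in every metric \cite{FFG16}. So a deterministic mechanism might imitate a lottery by filling different seats according to different agents. There are two obstacles. First, a candidate can hold only one seat, and the agents must not be able to exploit the way collisions are resolved. Second, a max-type agent pays in full for a single badly placed seat, where a sum-type agent pays only a $1/k$ share. We show that the first obstacle can be removed at little cost, and that the second determines the optimal ratio.

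\subsection{Our Model}

We use the model of \cite{GA26}. A metric space with distance $d$ and a finite set $\F$ of candidate facilities in it are public. A {\em committee} is a set of $k\ge2$ distinct members of $\F$. Each agent $i\in\C=\{1,\dots,n\}$ has a private location $x_i$, and belongs either to the set $M$ of max-type agents or to the set $S$ of sum-type agents. Its cost for a committee $Y$ is
\[
cost_i(Y)=\max_{y\in Y}d(x_i,y)\quad\text{if } i\in M,\qquad
cost_i(Y)=\frac1k\sum_{y\in Y}d(x_i,y)\quad\text{if } i\in S .
\]
The objective is $\cmix(Y)=\sum_{i\in\C}cost_i(Y)$, and $O$ always denotes an optimal committee. A committee $Y$ is an $\alpha$-approximation if $\cmix(Y)\le\alpha\cdot\cmix(O)$.

Each agent reports a location, and also a type unless types are public. A mechanism maps each profile of reports to a committee. All our mechanisms and lower bounds are deterministic. A mechanism is {\em strategyproof} if the truth minimizes each agent's cost for all reports of the others. Following \cite{GA26}, we also consider mechanisms that know the fraction $r=|M|/n$ but not the set $M$. Such a mechanism needs to approximate well only on profiles with exactly $rn$ max-type agents. Since the other agents may lie, its incentive constraints apply to all profiles of reports.

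\subsection{Our Contributions}

We begin with general metrics (Section~\ref{sec:general}). Let
\[
W=|M|+\frac{|S|}{k}.
\]
For all $n\ge2$, $k$ and $M$, we prove that no strategyproof mechanism has ratio below $2W-1$, even if types are public. We also give one strategyproof mechanism, which never looks at types, with ratio at most $2W+7$ for every $M$. So the optimal ratio is known up to an additive constant, and information about types can improve it by no more than that constant. When all agents are sum-type the ratio is $2n/k+O(1)$, and when all are max-type it is $2n+O(1)$ for every $k$. A constant ratio is possible exactly when $|M|=O(1)$ and $k=\Omega(n)$.

We then turn to the line (Section~\ref{sec:line}), with private locations, private types, and a known fraction $r$. Let $\rho(k,r)$ be the optimal ratio, in the worst case over $n$ and $\F$, and let
\[
\tau(k,r)=1+\frac{2rk}{rk+2(1-r)}=1+\frac{2|M|}{|M|+2|S|/k}.
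\]
We prove that, uniformly in $r$,
\[
\max\{2,\tau(k,r)\}\ \le\ \rho(k,r)\ \le\ \max\{2,\tau(k,r)\}+O\!\left(\frac{\log k}{k}\right).
\]
Moreover, $\rho(k,r)=\tau(k,r)$ when $k\ge1200$ and $3/k\le r\le1/6$, and $\rho(k,r)=3$ for every $k$ when $r\ge1/2$. In particular, if $k\to\infty$ and $rk\to c$, then the optimal ratio tends to $\max\{2,3-\frac{4}{c+2}\}$. Up to a $2/k$ fraction of max-type agents therefore comes for free, and a deterministic committee asymptotically matches the best single-facility lottery. In contrast, any fixed positive fraction of max-type agents makes the ratio of 3 from \cite{GA26} asymptotically optimal, even if that fraction is known. On the line, our upper bound is below 3 only for large $k$; the lower bounds hold for every $k$.

\subsection{Related Work}

The closest work is \cite{GA26}, from which we take the model, the idea of knowing only the fraction $r$, and the fact that some optimal committee on a line is contiguous. That paper also treats private types with {\em public} locations, which we do not address. Han and Anshelevich \cite{HA25} study the simultaneous approximation of max and sum objectives without incentives. Deligkas, Lotfi and Voudouris \cite{DLV25} consider $k$ facilities on a line with agents of a single type, but their facilities must be placed at the reported locations, so their bounds are not comparable to ours.

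For one facility on the line, Feldman, Fiat and Golomb \cite{FFG16} proved the tight bounds of 3 for deterministic and 2 for randomized mechanisms. Their spike mechanism follows an agent of random rank. Our mechanism for the line spreads a distribution of this kind over the seats, and Example~\ref{ex:two} adapts the standard two-candidate instance behind their lower bounds. The strategyproofness of rules based on order statistics goes back to Moulin \cite{Moulin80}, and percentile rules for several facilities appear in \cite{SBS13}.

Kanellopoulos and Voudouris \cite{KV26a} study two facilities with candidate locations and public approval preferences. Using the Gibbard--Satterthwaite theorem, they show that the deterministic ratio in general metrics is $2n-1$ in the worst case over approvals. They also analyze randomized percentile rules by integrating over cuts of the line, as we do. In \cite{KV26b}, the same authors avoid collisions between two facilities by confining them to disjoint sets of nodes, which on the line are the two parity classes. We use this device with $k$ classes. Our partition for general metrics is a one-pass version of the farthest-color rule of Ko and Rubenstein \cite{KR05} for replica placement.

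Finally, Lemma~\ref{lem:cycle} says that some single agent can overturn the consensus of all the others. Conclusions of this kind are known for set-valued voting rules \cite{DS00,Benoit02}, under the assumption that the rule resists several attitudes toward sets for each voter. With public types, each agent has only one such attitude, so we give a direct proof based on a Condorcet cycle.

\section{Unknown Agent Locations in General Metrics}\label{sec:general}

Both of our mechanisms split $\F$ into $k$ disjoint classes before seeing any report, and then choose one facility from each class. Seats then never collide. The main question is whether the classes can be chosen so that this restriction is cheap wherever the agents turn out to be.

\paragraph{Notation:} For a point $x$ and a set $T$, let $\dist(x,T)=\min_{y\in T}d(x,y)$, with $\dist(x,\emptyset)=\infty$. Let $d_j(x)$ be the distance from $x$ to its $j$-th closest member of $\F$.

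\begin{lemma}\label{lem:classes}
There is a partition of $\F$ into nonempty classes $\F_0,\dots,\F_{k-1}$ such that, for every point $x$ and every $j\le k$, at least $j$ classes satisfy $\dist(x,\F_c)\le3d_j(x)$.
\end{lemma}

\begin{proof}
Start with $k$ empty classes. Go through $\F$ in any order, and add each facility $f$ to a class that currently maximizes $\dist(f,\F_c)$. If $f$ joins a class that already contains $f'$, then {\em every} class has a member within distance $d(f,f')$ of $f$.

Now consider the $j$ facilities closest to $x$. If they lie in different classes, we are done. Otherwise two of them, $f$ and $f'$, share a class, with $f$ added later. Then all $k$ classes have a member within $d(x,f)+d(f,f')\le3d_j(x)$ of $x$. The case $j=k$ shows that no class is empty.
\end{proof}

\begin{mechanism}\label{mech:general}
Form the classes of Lemma~\ref{lem:classes}. Independently of the reports, give each class $c$ an owner $\sigma(c)\in\C$, so that no agent owns more than $\lceil k/n\rceil$ classes. From each class $\F_c$, select the facility $y_c$ closest to the reported location of its owner, breaking ties in a fixed order.
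\end{mechanism}

\begin{theorem}\label{thm:genupper}
In every metric space, Mechanism~\ref{mech:general} is strategyproof with private locations and types. For every $M$ it gives a $(2W+7)$-approximation, and a $(2W+5)$-approximation if $k\le n$.
\end{theorem}

\begin{proof}
An agent affects only the classes it owns, and by telling the truth it gets its closest facility in each of them. Both costs are nondecreasing in each of the $k$ distances, so the mechanism is strategyproof.

Let $Y$ be the outcome, $u_i=cost_i(O)$, and $U=\sum_iu_i$. Averaging the triangle inequality over $O$ gives $d(x_i,x_j)\le u_i+u_j$ for agents of any types. In particular, $d(x_i,x_j)\le U$ for all $i$ and $j$. For every agent $i$ and class $c$,
\begin{equation}\label{eq:seat}
d(x_i,y_c)\le d(x_i,x_{\sigma(c)})+\dist(x_{\sigma(c)},\F_c)
\le \dist(x_i,\F_c)+2d(x_i,x_{\sigma(c)}).
\end{equation}
By Lemma~\ref{lem:classes}, the $j$-th smallest of the numbers $\dist(x_i,\F_c)$ is at most three times the $j$-th smallest distance from $x_i$ to a member of $O$. So the first term on the right of \eqref{eq:seat} contributes at most $3u_i$ to $cost_i(Y)$, for either type. With $\lambda=\lceil k/n\rceil/k$, we obtain
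\[
\begin{aligned}
cost_i(Y)&\le3u_i+2U &&\text{for } i\in M,\\
cost_i(Y)&\le3u_i+\frac2k\sum_c\left(u_i+u_{\sigma(c)}\right)\le5u_i+2\lambda U&&\text{for } i\in S.
\end{aligned}
\]
Hence $\cmix(Y)\le(5+2|M|+2\lambda|S|)\,U$. If $k\le n$ then $\lambda=1/k$, and in all cases $\lambda|S|\le|S|/k+1$.
\end{proof}

Next we show that this simple mechanism is optimal up to the additive constant. Let $\theta$ be a location together with a type. Call a family $\G$ of committees {\em preferred at $\theta$} if an agent with this location and type has strictly smaller cost for every committee in $\G$ than for every committee outside $\G$. All our lower bounds use strategyproofness only through the following fact.

\begin{observation}\label{obs:stay}
Fix a strategyproof mechanism, and let $\G$ be preferred at $\theta$. If the outcome is in $\G$ and one agent changes its report to $\theta$, then the outcome stays in $\G$. Equivalently, if the outcome is outside $\G$ and an agent reporting $\theta$ changes its report, then the outcome stays outside $\G$.
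\end{observation}

Indeed, otherwise an agent for whom $\theta$ is the truth would gain by making the other report. When types are public, the same holds for changes of location alone.

\begin{example}\label{ex:cycle}
Let $n\ge2$ and $0<\eta<1$, and read indices modulo $n$. The set $\F$ consists of clusters $K_1,\dots,K_n$ of $k$ facilities each. Distinct facilities are at distance $\eta$ if they share a cluster, and at distance $2$ otherwise. There are $n$ further points $w_1,\dots,w_n$, at distance $1$ from each other. For $\ell=0,\dots,n-1$, the distance from $w_i$ to each facility of $K_{i-\ell}$ is $1+\delta_\ell$, where $\delta_\ell=\eta(k+1)^{\ell-n}$.
\end{example}

This is a metric, since every triangle is equilateral or has sides $(\eta,2,2)$, $(\eta,s,s)$, $(2,s,s')$ or $(1,s,s')$ with $s,s'\in[1,2]$. The numbers $\delta_\ell$ grow so quickly that even a sum-type agent at $w_i$ compares committees first by their worst member. This lets us treat both types at once.

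\begin{lemma}\label{lem:cycle}
In Example~\ref{ex:cycle}, fix any public types and any strategyproof mechanism. Let $\pi_t$ be the profile in which agent $t$ is at $w_t$ and all other agents are at one fixed facility of $K_{t+1}$. Then for some $t$, the outcome at $\pi_t$ is not $K_{t+1}$.
\end{lemma}

\begin{proof}
Consider an agent of either type at $w_i$, and let $0\le\ell\le n-2$. A committee contained in $K_{i-\ell}\cup\dots\cup K_i$ costs this agent at most $1+\delta_\ell$. Any other committee costs it at least $1+\delta_{\ell+1}/k>1+\delta_\ell$. So the committees contained in this union form a preferred family.

Suppose that the outcome at $\pi_t$ is $K_{t+1}$. For $j=1,\dots,n-1$ in this order, move agent $t+j$ to $w_{t+j}$. We claim that after step $j$ the outcome is contained in $K_{t+1}\cup\dots\cup K_{t+j}$. Just before step $j$ the outcome is contained in this union, by assumption if $j=1$ and by induction otherwise. By the previous paragraph with $i=t+j$ and $\ell=j-1$, and by Observation~\ref{obs:stay}, it still is after the step.

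After the last step, every agent $i$ is at $w_i$ and the outcome avoids $K_t$. This final profile does not depend on $t$. If the lemma were false, its outcome would avoid every cluster, which is impossible.
\end{proof}

\begin{theorem}\label{thm:genlower}
For all $n\ge2$, $k\ge2$, $M\subseteq\C$ and $\epsilon>0$, there is a finite metric space with a candidate set on which every deterministic strategyproof mechanism has ratio at least $2W-1-\epsilon$. This holds even if $M$ is public.
\end{theorem}

\begin{proof}
Take the profile $\pi_t$ given by Lemma~\ref{lem:cycle}. Its outcome contains a facility outside $K_{t+1}$. Agent $t$ pays at least 1, every other max-type agent pays 2, and every other sum-type agent pays at least $2/k$. The total is at least $1+2(W-1)$. The committee $K_{t+1}$ costs at most $1+n\eta$, so it suffices to take $\eta$ small.
\end{proof}

When $k\le n$, both theorems extend to the $\ell$-centrum types suggested in \cite{GA26}. Suppose that agent $i$ pays the average of its $\ell_i$ largest distances, and put $W=\sum_i1/\ell_i$. The owners are distinct, so \eqref{eq:seat} gives $cost_i(Y)\le5u_i+2U/\ell_i$. Lemma~\ref{lem:cycle} is unchanged, because each cost lies between the average and the maximum distance, and a facility at distance 2 costs agent $i$ at least $2/\ell_i$. So the optimal ratio again lies between $2W-1$ and $2W+5$.

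\section{Unknown Agent Locations and Types on a Line}\label{sec:line}

In this section the metric space is the real line, both locations and types are private, and $r\in[0,1]$ is a known rational number. Formally, $\rho(k,r)$ is the infimum of all $\alpha$ with the following property: for every $\F$, and every $n$ such that $rn$ is an integer, some deterministic strategyproof mechanism gives an $\alpha$-approximation on all profiles with exactly $rn$ max-type agents. We abbreviate $\tau(k,r)$ to $\tau$.

\begin{theorem}\label{thm:line}
For every $k\ge2$ and every rational $r\in[0,1]$,
\[
\max\{2,\tau\}\le\rho(k,r)\le\max\{2,\tau\}+\frac{35+15\log_2k}{k}.
\]
Moreover, $\rho(k,r)=\tau$ if $k\ge1200$ and $3/k\le r\le1/6$, and $\rho(k,r)=3$ if $r\ge1/2$.
\end{theorem}

We first prove the upper bounds, then the lower bounds, and combine them at the end of the section.

\paragraph{Notation:} Number the facilities from left to right. For $c=0,\dots,k-1$, let the class $\F_c$ consist of those whose number is $c$ modulo $k$. By \cite[Theorem 3.1]{GA26}, for any locations and types on a line, some optimal committee consists of $k$ consecutive members of $\F$. We take $O$ to be such a committee, so it has exactly one facility $o_c$ in each class $\F_c$.

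\medskip
A {\em rank mechanism} fixes a rank $m_c\in\{1,\dots,n\}$ for each class. It lets the {\em anchor} $z_c$ be the $m_c$-th smallest reported location, and selects the facility $y_c\in\F_c$ closest to $z_c$, breaking ties to the left. It ignores the reported types. Since $o_c\in\F_c$, every point $x$ satisfies
\begin{equation}\label{eq:anchor}
|x-y_c|\le|x-z_c|+|z_c-o_c|.
\end{equation}
The next lemma recovers the ratio of 3 from \cite{GA26} in this form.\footnote{The mechanism in \cite{GA26} averages the two medians when $n$ is even. We use a single order statistic, because a median agent could pull the average toward itself.}

\begin{lemma}\label{lem:rank}
Every rank mechanism is strategyproof. If all ranks equal $\lceil n/2\rceil$, it gives a 3-approximation.
\end{lemma}

\begin{proof}
It suffices to show that no lie by agent $i$ brings any $y_c$ closer to $x_i$. This is clear if $x_i=z_c$. If $x_i<z_c$, a lie can only move $z_c$, and hence $y_c$, to the right. If it moves $y_c$ to $y'_c>y_c$, then $x_i<z_c\le(y_c+y_c')/2$, so $y'_c$ is farther from $x_i$. The case $x_i>z_c$ is symmetric.

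If all anchors equal a median $z$, then \eqref{eq:anchor} gives $|x_i-y_c|\le|x_i-o_c|+2|x_i-z|$. So the outcome $Y$ has $cost_i(Y)\le cost_i(O)+2|x_i-z|$ for either type. A median minimizes the total distance to the agents, so $\sum_i|x_i-z|\le\frac1k\sum_c\sum_i|x_i-o_c|\le\cmix(O)$.
\end{proof}

To do better, we spread the ranks over the middle half of the agents. It matters which class receives which rank. Suppose that $k$ is even, all agents are sum-type, half are at 0 and half at 1, and $k/2$ facilities lie near each of $-1$, $0$, $1$ and $2$. The facilities near $-1$ and $1$ share their classes, and so do those near $0$ and $2$. If the former classes are all anchored at 0 and the latter at 1, the mechanism may select only facilities near $-1$ and $2$, and its ratio is again 3. We avoid this by giving every run of consecutive classes a nearly uniform sample of the ranks.

Let $v_0,v_1,v_2,v_3,\ldots=0,\frac12,\frac14,\frac34,\ldots$ be the van der Corput sequence \cite{vdC35}: if $c=\sum_jc_j2^j$ in binary, then $v_c=\sum_jc_j2^{-j-1}$. Let
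\[
\Delta=\frac{3(1+\log_2k)}{k}.
\]
The following bound is standard, and we include its proof for completeness.

\begin{lemma}\label{lem:disc}
Let $I\subseteq\{0,\dots,k-1\}$ be a set of cyclically consecutive indices, and let $g\in[0,1]$. The number of $c\in I$ with $v_c\le g$ differs from $g|I|$ by at most $k\Delta$.
\end{lemma}

\begin{proof}
A block of $2^j$ consecutive integers that starts at a multiple of $2^j$ has exactly one value $v_c$ in each interval $[s2^{-j},(s+1)2^{-j})$, $0\le s<2^j$. So the error for such a block is at most 1. A prefix $\{0,\dots,m-1\}$ with $m\le k$ is a disjoint union of at most $1+\log_2k$ such blocks. The indicator of $I$ is a signed sum of the indicators of at most three prefixes.
\end{proof}

\begin{mechanism}\label{mech:line}
The mechanism $Spread$ is the rank mechanism with $m_c=\left\lceil\left(\frac14+\frac{v_c}{2}\right)n\right\rceil$.
\end{mechanism}

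\begin{theorem}\label{thm:spread}
If $r+\Delta\le1/5$, then $Spread$ gives a $\max\{\tau,\,2+5(r+\Delta)\}$-approximation on every profile with a fraction $r$ of max-type agents.
\end{theorem}

\begin{proof}
Write the claimed ratio as $1+2\beta$. Then
\begin{equation}\label{eq:beta}
\frac12+\frac52(r+\Delta)\le\beta\le1
\qquad\text{and}\qquad
\frac{(1-\beta)r}{2}\le\frac{\beta(1-r)}{k},
\end{equation}
where the last inequality is a rearrangement of $1+2\beta\ge\tau$. Note also that $\Delta\le1/5$ implies $k\ge4$. Let $Y$ be the outcome, $u_i=cost_i(O)$, and $e_i=(cost_i(Y)-u_i)/2$. We must show that $\sum_i(e_i-\beta u_i)\le0$. We will bound this sum by an integral over the line, and show that the integrand is never positive.

Let $a$ and $b$ be the leftmost and rightmost facilities of $O$, and let $z_-$ and $z_+$ be the leftmost and rightmost anchors. For a point $t$ that is not the location of an agent or a facility, define the following quantities:
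\begin{itemize}[nosep]
\item $nP$ is the number of agents to the left of $t$;
\item $np$ and $nq$ are the numbers of sum-type agents to the left and to the right of $t$;
\item $kG$ is the number of facilities of $O$ to the left of $t$;
\item $kA$ is the number of classes with $z_c<t<o_c$, and $kB$ is the number with $o_c<t<z_c$.
\end{itemize}
Thus $p+q=1-r$, $\;P-r\le p\le P$, and $1-P-r\le q\le1-P$.

First consider the sum-type agents. The quantity $\frac12(|x_i-z_c|+|z_c-o_c|-|x_i-o_c|)$ is the length of the set of points $t$ with $z_c$ on one side and both $x_i$ and $o_c$ on the other. Similarly, $|x_i-o_c|$ is the length of the set of points between $x_i$ and $o_c$. So \eqref{eq:anchor} gives
\begin{equation}\label{eq:sumagents}
\frac1n\sum_{i\in S}(e_i-\beta u_i)\le\int\Big[qA+pB-\beta\big(qG+p(1-G)\big)\Big]\,dt .
\end{equation}

Now let $i$ be a max-type agent, and put $\mu=(a+b)/2$ and $R=(b-a)/2$. Then $u_i=R+|x_i-\mu|\ge R+\dist(x_i,[a,b])$. By \eqref{eq:anchor},
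\[
|x_i-y_c|\le|x_i-z_c|+|z_c-\mu|+R\le u_i+2|z_c-\mu| .
\]
Writing $s^+=\max\{s,0\}$, we get $e_i\le\max_c|z_c-\mu|\le R+(a-z_-)^++(z_+-b)^+$. Hence
\begin{equation}\label{eq:maxagents}
e_i-\beta u_i\le(1-\beta)R+(a-z_-)^++(z_+-b)^+-\beta\dist(x_i,[a,b]).
\end{equation}
Sum \eqref{eq:maxagents} over $M$, divide by $n$, and add \eqref{eq:sumagents}. Spreading the term $(1-\beta)rR$ evenly over $[a,b]$, we obtain $\frac1n\sum_{i\in\C}(e_i-\beta u_i)\le\int h(t)\,dt$, where
\[
h(t)=\begin{cases}
qA-\beta P+r\cdot\mathbf 1[z_-<t] & \text{if } t<a,\\[2pt]
qA+pB-\beta\big(qG+p(1-G)\big)+\frac{(1-\beta)r}{2} & \text{if } a<t<b,\\[2pt]
pB-\beta(1-P)+r\cdot\mathbf 1[t<z_+] & \text{if } t>b.
\end{cases}
\]
It remains to show that $h(t)\le0$. Let $g=2P-\frac12$. Since $nP$ is an integer, $z_c<t$ holds if and only if $v_c\le g$.

\medskip\noindent{\bf Case 1:} $\frac14\le P\le\frac34$. Because $O$ is contiguous, the classes with $o_c>t$ are cyclically consecutive, and so are those with $o_c<t$. Lemma~\ref{lem:disc} gives
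\[
A\le g(1-G)+\Delta,\qquad B\le(1-g)G+\Delta .
\]
Let $\gamma=\beta-\frac12$, so that $\frac52(r+\Delta)\le\gamma\le\frac12$. Then
\begin{equation}\label{eq:left}
(1-P)g-\beta P=-\gamma P-2\left(P-\tfrac12\right)^2\le-\frac\gamma2+\frac{\gamma^2}{8}\le-\frac{7\gamma}{16}\le-(r+\Delta).
\end{equation}
Replacing $P$ by $1-P$ replaces $g$ by $1-g$, so we also have
\begin{equation}\label{eq:right}
P(1-g)-\beta(1-P)\le-(r+\Delta).
\end{equation}
If $t<a$, then $G=0$ and $h(t)\le(1-P)g+\Delta-\beta P+r\le0$ by \eqref{eq:left}. If $t>b$, then $G=1$ and $h(t)\le P(1-g)+\Delta-\beta(1-P)+r\le0$ by \eqref{eq:right}. If $a<t<b$, then
\[
h(t)\le(1-G)\big[qg-\beta p\big]+G\big[p(1-g)-\beta q\big]+\Delta+\frac{(1-\beta)r}{2}.
\]
By \eqref{eq:left}, \eqref{eq:right} and the bounds on $p$ and $q$, each bracket is at most $-(r+\Delta)+\beta r$. So $h(t)\le-(1-\beta)r/2\le0$.

\medskip\noindent{\bf Case 2:} $P<\frac14$. All anchors lie to the right of $t$, so $A=0$ and $B=G$. If $t<a$, then $h(t)=-\beta P\le0$. If $t>b$, then $h(t)\le\frac14-\frac34\beta+r\le0$ by \eqref{eq:beta}.

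Suppose that $a<t<b$, so that $\frac1k\le G\le1-\frac1k$. This is the case that gives rise to $\tau$. By the last inequality of \eqref{eq:beta},
\[
h(t)\le pG-\beta\big(qG+p(1-G)\big)+\frac{\beta(p+q)}{k}.
\]
The right side is affine in $G$, so it suffices to check the two extreme values of $G$. At $G=\frac1k$ it equals $\frac pk\big(1-\beta(k-2)\big)$, which is at most 0 because $\beta\ge\frac12$ and $k\ge4$. At $G=1-\frac1k$ it equals $\frac1k\big((k-1)p-(k-2)\beta q\big)$. Here $p\le\frac14$, and since $r\le\frac15$,
\[
\beta q\ge\left(\tfrac12+\tfrac52r\right)\left(\tfrac34-r\right)\ge\tfrac38 .
\]
As $\frac14(k-1)\le\frac38(k-2)$ for $k\ge4$, this value is also at most 0.

\medskip\noindent{\bf Case 3:} $P>\frac34$. All anchors lie to the left of $t$, so $B=0$ and $A=1-G$. This is Case 2 with left and right exchanged.
\end{proof}

We now turn to lower bounds. In the first example only one seat is really contested. A sum-type agent near 0 hardly cares how it is filled, but it can pose as a max-type agent who cares a great deal.

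\begin{example}\label{ex:seat}
Let $0<\epsilon<1/4$, and let $\F=K\cup\{-1,1\}$, where $K$ consists of $k-1$ points in $[-\epsilon,\epsilon]$. Write $Y^-=K\cup\{-1\}$ and $Y^+=K\cup\{1\}$.
\end{example}

\begin{theorem}\label{thm:tau}
For every $k\ge2$ and $r\le1/2$, we have $\rho(k,r)\ge\tau$.
\end{theorem}

\begin{proof}
We may assume that $r>0$, since otherwise $\tau=1$. In Example~\ref{ex:seat}, fix disjoint sets $M^+$ and $M^-$ of $rn$ agents each, and consider three profiles:
\begin{itemize}[nosep]
\item $\pi^+$: the agents of $M^+$ are max-type at $\frac12$, and all others are sum-type at $-\epsilon$;
\item $\pi^-$: the agents of $M^-$ are max-type at $-\frac12$, and all others are sum-type at $\epsilon$;
\item $\pi^0$: the agents of $M^-$ are sum-type at $-\epsilon$, and all others are sum-type at $\epsilon$.
\end{itemize}
At $\pi^+$, the committee $Y^+$ costs $n\left(\frac r2+\frac{1-r}k+O(\epsilon)\right)$. Every other committee contains $-1$, and so costs at least $n\left(\frac{3r}2+\frac{1-r}k-O(\epsilon)\right)$. The quotient tends to $\tau$ as $\epsilon\to0$. Hence, for any $\alpha<\tau$ and small enough $\epsilon$, a mechanism with ratio $\alpha$ returns $Y^+$ at $\pi^+$. In the same way, it returns $Y^-$ at $\pi^-$.

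Suppose that this mechanism is strategyproof. The unique farthest facility from $\epsilon$ is $-1$, so $\{Y^+\}$ is preferred at $(\epsilon,\text{sum})$. We can get from $\pi^+$ to $\pi^0$ by changing reports to $(\epsilon,\text{sum})$ one at a time. By Observation~\ref{obs:stay}, the outcome at $\pi^0$ is $Y^+$. Likewise $\{Y^-\}$ is preferred at $(-\epsilon,\text{sum})$, and we can get from $\pi^-$ to $\pi^0$ by changing reports to $(-\epsilon,\text{sum})$. So the outcome at $\pi^0$ is also $Y^-$, a contradiction.
\end{proof}

In the second example every seat is contested.

\begin{example}\label{ex:two}
Let $0<\epsilon<1/4$, and let $\F=K^-\cup K^+$, where $K^+$ consists of $k$ points within $\epsilon/(2k)$ of $1$, and $K^-=-K^+$. Let $n$ be even, and split the agents into two halves $H^-$ and $H^+$.
\end{example}

\begin{theorem}\label{thm:two}
For every $k\ge2$ and every $r$, we have $\rho(k,r)\ge\min\{3,\,2+2r\}$.
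\end{theorem}

\begin{proof}
Fix a strategyproof mechanism for Example~\ref{ex:two}. For a sum-type agent at $\epsilon$, the cost of a committee with $j$ members in $K^-$ is within $\epsilon/(2k)$ of $1-\epsilon+2\epsilon j/k$. So this agent strictly prefers smaller $j$. A max-type agent at $\epsilon$ strictly prefers $K^+$ to every other committee. In both cases below, we start with $H^-$ at $-\epsilon$ and $H^+$ at $\epsilon$.

\medskip\noindent{\bf Case 1:} $r\le\frac12$. Start with all agents reporting the sum type. By symmetry, assume that the outcome has at least $k/2$ members in $K^-$. Move the agents of $H^+$ to 1 one at a time, making $rn$ of them max-type as they move. The committees with fewer than $k/2$ members in $K^-$ are preferred at $(\epsilon,\text{sum})$. By Observation~\ref{obs:stay}, the final outcome still has at least $k/2$ members in $K^-$. Up to $O(\epsilon n)$, it costs at least $n\left(\frac12+2r+(\frac12-r)\right)=n(1+r)$, while $K^+$ costs $n/2$.

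\medskip\noindent{\bf Case 2:} $r\ge\frac12$. Start with $(r-\frac12)n$ max-type agents in each half. By symmetry, assume that the outcome is not $K^+$. Change the reports of $H^+$ to $(1,\text{max})$ one at a time. The final profile has exactly $rn$ max-type agents. The family $\{K^+\}$ is preferred at $\epsilon$ for both types, so the final outcome still has a member in $K^-$. Up to $O(\epsilon n)$, it costs at least $3n/2$, while $K^+$ costs $n/2$.

\medskip
Letting $\epsilon\to0$ gives the bound in both cases.
\end{proof}

We can now prove the main result of this section.

\begin{proof}[Proof of Theorem~\ref{thm:line}]
For $r\ge1/2$, Lemma~\ref{lem:rank} and Theorem~\ref{thm:two} give $\rho(k,r)=3\ge\tau$. Together with Theorems~\ref{thm:tau} and~\ref{thm:two}, this shows that $\rho(k,r)\ge\max\{2,\tau\}$ for every $r$.

For the upper bound, use $Spread$ if $r+\Delta\le1/5$, and the median ranks of Lemma~\ref{lem:rank} otherwise. With $s=\min\{r,1/5\}$, in both cases we get
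\begin{equation}\label{eq:final}
\rho(k,r)\le\max\{\tau,\ 2+5s+5\Delta\}.
\end{equation}
Note that
\[
\tau=3-\frac{4(1-r)}{rk+2(1-r)}\ge3-\frac4{rk+2}.
\]
If $s\le4/k$, then $2+5s\le2+20/k$. If $s>4/k$, then $2+5s-\tau\le5s+\frac{4}{sk}-1$. The last expression is convex in $s$ and equals $20/k$ at both $s=4/k$ and $s=1/5$, so it is at most $20/k$. Therefore $\rho(k,r)\le\max\{2,\tau\}+20/k+5\Delta$, which is the stated bound.

Finally, let $k\ge1200$ and $3/k\le r\le1/6$. Then $5\Delta<0.141$. The function $1-\frac{4}{rk+2}-5r$ is concave in $r$. It equals $\frac15-\frac{15}k$ at $r=3/k$ and $\frac16-\frac{24}{k+12}$ at $r=1/6$, and both values exceed $0.146$. So $2+5r+5\Delta\le\tau$, and \eqref{eq:final} gives $\rho(k,r)\le\tau$.
\end{proof}

\section{Conclusion}

We studied how much deterministic strategyproof mechanisms can gain from having $k$ seats when agent locations are private. In general metrics the optimal ratio is $2(|M|+|S|/k)$ up to an additive constant, whether or not types are public. On the line, with private types and a known fraction of max-type agents, it is $\max\{2,\tau\}$ up to $O(\log k/k)$. In both settings the answer is governed by $|M|$ and $|S|/k$, so that one max-type agent weighs about as much as $k$ sum-type agents.

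Several questions remain. We do not know $\rho(k,r)$ for small $k$ and $r<1/2$, or whether the logarithm in our error term is needed. The proof of Theorem~\ref{thm:tau} relies on agents being able to misreport their types. It would be interesting to know whether, on the line with {\em public} types, the ratio can stay bounded below 3 for a fixed $0<r<1/2$ as $k$ grows.

\begin{thebibliography}{99}

\bibitem{Benoit02} J.-P. Beno\^{\i}t. Strategic manipulation in voting games when lotteries and ties are permitted. {\em Journal of Economic Theory}, 102(2), 2002.

\bibitem{survey} H. Chan, A. Filos-Ratsikas, B. Li, M. Li, and C. Wang. Mechanism design for facility location problems: A survey. In {\em IJCAI}, 2021.

\bibitem{DLV25} A. Deligkas, M. Lotfi, and A. A. Voudouris. Agent-constrained truthful facility location games. {\em Journal of Combinatorial Optimization}, 49:24, 2025.

\bibitem{DS00} J. Duggan and T. Schwartz. Strategic manipulability without resoluteness or shared beliefs: Gibbard--Satterthwaite generalized. {\em Social Choice and Welfare}, 17(1), 2000.

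\bibitem{FFG16} M. Feldman, A. Fiat, and I. Golomb. On voting and facility location. In {\em EC}, 2016. arXiv:1512.05868.

\bibitem{GA26} Y. Gruszecki and E. Anshelevich. Strategyproof facility location and committee selection with mixed max and sum agent types. arXiv:2606.26074, 2026.

\bibitem{HA25} Y. Han and E. Anshelevich. Compatibility of max and sum objectives for committee selection and $k$-facility location. arXiv:2507.17063, 2025.

\bibitem{KV26b} P. Kanellopoulos and A. A. Voudouris. Discrete truthful heterogeneous two-facility location: The line and beyond. arXiv:2607.21046, 2026.

\bibitem{KV26a} P. Kanellopoulos and A. A. Voudouris. Truthful two-facility location with candidate locations in metric spaces. arXiv:2610.18006, 2026.

\bibitem{KR05} B.-J. Ko and D. Rubenstein. Distributed self-stabilizing placement of replicated resources in emerging networks. {\em IEEE/ACM Transactions on Networking}, 13(3), 2005.

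\bibitem{Moulin80} H. Moulin. On strategy-proofness and single peakedness. {\em Public Choice}, 35(4):437--455, 1980.

\bibitem{PT13} A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. {\em ACM Transactions on Economics and Computation}, 1(4), 2013.

\bibitem{SV02} J. Schummer and R. V. Vohra. Strategy-proof location on a network. {\em Journal of Economic Theory}, 104(2), 2002.

\bibitem{SBS13} X. Sui, C. Boutilier, and T. Sandholm. Analysis and optimization of multi-dimensional percentile mechanisms. In {\em IJCAI}, 2013.

\bibitem{vdC35} J. G. van der Corput. Verteilungsfunktionen I. {\em Proceedings of the Koninklijke Akademie van Wetenschappen te Amsterdam}, 38, 1935.

\end{thebibliography}

\end{document}
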